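# Differentiability versus Convexity off the Complementarity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementarity functions turn complementarity problems into equations. Huang, Chen and Martínez-Legaz proved that, for a solid cone with solid dual in a Banach space $X$, such a function cannot be both cone-convex and differentiable. Their obstruction lies at the origin. For the same cones, we ask how smooth a cone-convex complementarity function can be once all complementary pairs are removed. We assume that $X^*$ is separable or that the ordering cone of the target has a strictly positive functional, which is automatic for separable targets. We show that smoothness of class $C^k$ or $C^{1,\alpha}$ off the complementarity set forces $X$ to have an equivalent norm of the same class. If $X$ contains no copy of $c_0$, the class $C^{1,\alpha}$ is attained for some cone exactly when both $X$ and $X^*$ have equivalent norms with modulus of smoothness of power type $1+\alpha$. Among such spaces, the class $C^2$ therefore characterizes Hilbert spaces up to isomorphism. On $L^p[0,1]$, $1<p<\infty$, $p\ne2$, the best exponent is $\alpha=\min\{p-1,1/(p-1)\}$. An example of class $C^\infty$ on $c_0$ shows that the exclusion of $c_0$ cannot be dropped.

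**Keywords:** Complementarity functions, cone convexity, smooth norms, Hilbert space, solid cone.

## 1 Introduction

Let $X$ be a real Banach space of dimension at least two, and let $K\subset X$ be a closed convex cone with dual cone

$$K^+=\{y\in X^*:\langle x,y\rangle\ge0\ \text{ for all } x\in K\}.$$

Given $F:X\to X^*$, the generalized complementarity problem (GCP) asks for a point $x$ such that $(x,F(x))$ belongs to the *complementarity set*

$$\Gamma=\{(x,y)\in P:\langle x,y\rangle=0\},\qquad\text{where } P=K\times K^+\subset Z=X\times X^*.$$

We call $K$ *admissible* if $K$ and $K^+$ are both solid, that is, have nonempty interior. This is the setting of [9]. It includes the nonlinear complementarity problem (NCP) and its second-order cone and semidefinite versions.

A map $\Phi$ from $Z$ into a Banach space $Y$ is a *complementarity function* (C-function) for $K$ if $\Phi^{-1}(0)=\Gamma$. For $X=Y=\mathbb R$ and $K=\mathbb R_+$ one speaks of NCP-functions; see [7] for a survey. Given a pointed closed convex cone $L\subset Y$, the map $\Phi$ is *$L$-convex* if

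$$(1-\lambda)\Phi(z)+\lambda\Phi(z')-\Phi((1-\lambda)z+\lambda z')\in L\qquad(z,z'\in Z,\ 0<\lambda<1).$$

Miri and Effati [13] showed that a convex NCP-function is never differentiable. Huang, Chen and Martínez-Legaz extended this to the GCP by ruling out $L$-pseudoconvex C-functions. Their result has the following consequence.

**Theorem 1.1.** ([9, Theorem 2.1 and Lemma 2.2]) *If $K$ is admissible, then no $L$-convex C-function for $K$ is Fréchet differentiable on all of $Z$.*

For a convex map, their argument locates the failure at the origin. In dimension one nothing more can be said, since the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$ of [6] is convex and is smooth elsewhere. One might therefore expect that convexity only causes singularities on $\Gamma$. We know of no published result on this question in Banach spaces.

In this paper, we show that convexity can force singularities outside $\Gamma$, for every admissible cone in a given space. Theorems 2.1 and 2.2 give the obstructions, and Theorem 2.3 gives examples. For spaces containing no copy of $c_0$, the two match at every Hölder exponent (Corollary 2.1). The obstructions use the following assumption.

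**(H)** Either some $\ell\in Y^*$ is positive on $L\setminus\{0\}$, or $X^*$ is separable.

The first alternative holds whenever $Y$ is separable: take $\ell=\sum2^{-n}\ell_n$ with $(\ell_n)$ weak$^*$ dense in the intersection of $L^+$ with the unit ball. It also holds for $(Y,L)=(X,K)$ and for $(Y,L)=(X^*,K^+)$.

The tools come from renorming theory. The proof of Theorem 2.1 adapts the device by which Hájek [8] obtains smooth norms from countable boundaries. Lemma 2.3 is essentially due to Fabian, Whitfield and Zizler [5]. That smoothness of both $X$ and $X^*$ leads to Hilbert space goes back to Kwapień [10] and Meshkov [12]. Lemma 2.4 follows Azagra's idea [1] of gluing convex approximations by smooth maxima. Our contribution is to show that a convex C-function generates smooth norms, and to construct C-functions showing that the resulting bounds are exact.

We end this section with terminology and the standard facts used below.

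(a) A map is of class $C^{1,\alpha}$, $0<\alpha\le1$, if its Fréchet derivative is *locally* $\alpha$-Hölder. Thus $C^2$ implies $C^{1,1}$. The letter $\mathcal F$ denotes one of the classes $C^{1,\alpha}$ or $C^k$, $1\le k\le\infty$. A norm is of class $\mathcal F$ if it is so away from $0$.

(b) Let $g$ be continuous and convex, and put $\Delta_hg(z)=g(z+h)+g(z-h)-2g(z)$. If $\Delta_hg(z)=o(\|h\|)$ at each point of an open set, then $g$ is $C^1$ there. This applies in particular if $g$ is Fréchet differentiable there. If $\Delta_hg(z)\le M\|h\|^{1+\alpha}$ for all $z,h$, then $g$ is $C^{1,\alpha}$. See [4].

(c) A space with an equivalent $C^1$ norm is Asplund, meaning that its separable subspaces have separable duals. Every reflexive space has an equivalent $C^1$ norm. Every separable or reflexive space has an equivalent locally uniformly rotund (LUR) norm, that is, one for which $\|w\|=\|w_n\|=1$ and $\|w+w_n\|\to2$ imply $w_n\to w$. See [4].

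(d) For $1<s\le2$, we call $X$ *$s$-smooth* if some equivalent norm has modulus of smoothness of power type $s$, that is,

$$\|x+h\|+\|x-h\|\le2+M\|h\|^s\qquad(\|x\|=1,\ h\in X).$$

For such a norm, $\|x+h\|^s+\|x-h\|^s\le2\|x\|^s+M'\|h\|^s$ for all $x,h$; see [2]. An $s$-smooth space is reflexive. For $1<p<\infty$, the spaces $\ell^p$ and $L^p[0,1]$ are $s$-smooth if and only if $s\le\min\{p,2\}$. If $X$ and $X^*$ are $2$-smooth, then $X$ has type 2 and cotype 2, and hence is isomorphic to a Hilbert space. See [10] and [11, Section 1.e].

(e) Suppose that $X$ has no subspace isomorphic to $c_0$, and that the sums $\sum_{j\le n}\pm h_j$ are bounded uniformly in $n$ and in the signs. Then $\sum h_j$ converges unconditionally [3]. In particular, $h_j\to0$ and these sums form a relatively compact set.

## 2 The main results

We first prove the obstructions and then construct the examples. Throughout, $K$ is admissible. Two short lemmas contain all that the obstructions need from complementarity.

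**Lemma 2.1.** *Let $\Phi$ be an $L$-convex C-function and assume (H). There is $\ell\in L^+$ such that $f=\ell\circ\Phi$ is continuous and convex, and*

$$f=0\ \text{ on }\Gamma,\qquad f<0\ \text{ on }P\setminus\Gamma.\tag{1}$$

**Proof.** Each $(x,y)\in P$ is the midpoint of $(2x,0)$ and $(0,2y)$, which lie in $\Gamma$. Hence $\Phi(P)\subset-L$. For every $\ell\in L^+$, the function $\ell\circ\Phi$ is finite, convex, and nonpositive on the solid set $P$. It is therefore continuous. If $\ell$ is positive on $L\setminus\{0\}$, then (1) follows.

Suppose instead that $X^*$, and hence $Z$, is separable. For $z\in P\setminus\Gamma$, pointedness gives $\Phi(z)\notin L$. By separation, some $\ell_z\in L^+$ of norm one satisfies $\ell_z(\Phi(z))<0$. Countably many of the open sets $\{\ell_z\circ\Phi<0\}$ cover $P\setminus\Gamma$. If $\ell_1,\ell_2,\dots$ are the corresponding functionals, then $\ell=\sum2^{-n}\ell_n$ works. □

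**Lemma 2.2.** *Let $f$ be convex and satisfy (1), and let $e\in\operatorname{int}K$. For every $x\in\partial K$ there is $c(x)>0$ such that*

$$f(x-\varepsilon e,0)\ge c(x)\,\varepsilon\qquad(0<\varepsilon\le1).$$

**Proof.** Since $K$ is solid, there is $y\in K^+\setminus\{0\}$ with $\langle x,y\rangle=0$. Then $\langle e,y\rangle>0$, so $c(x):=-f(e,y)$ is positive. The midpoint of $(x-\varepsilon e,0)$ and $(\varepsilon e,\varepsilon y)$ is $\frac12(x,\varepsilon y)\in\Gamma$. Using convexity twice, together with $f(0,0)=0$, we get

$$0\le f(x-\varepsilon e,0)+f(\varepsilon e,\varepsilon y)\le f(x-\varepsilon e,0)-c(x)\,\varepsilon.\qquad\square$$

The constants $c(x)$ need not be bounded below. The next proof avoids this difficulty by comparing the growth $c(x)\varepsilon$ with the threshold $\varepsilon^2$ along a sequence $\varepsilon\to0$.

**Theorem 2.1.** *Let $K$ be admissible, let $\Phi$ be an $L$-convex C-function for $K$, and assume (H). Suppose that $\Phi$ is of class $\mathcal F$ on $U\setminus\Gamma$ for some open neighborhood $U$ of the origin. Then $X$ has an equivalent norm of class $\mathcal F$. If $X$ is reflexive, then $X^*$ has one too. For $\mathcal F=C^1$, Fréchet differentiability of $\Phi$ on $U\setminus\Gamma$ suffices.*

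**Proof.** Take $f$ from Lemma 2.1. It is of class $\mathcal F$ on $U\setminus\Gamma$; under the last hypothesis this follows from (b). Choose $r,\Lambda>0$ such that the set $\{\|x\|<r,\ \|y\|<r\}$ lies in $U$ and $f$ is $\Lambda$-Lipschitz on it.

For $e\in\operatorname{int}K$, the set

$$\Omega=\{x\in X: e+x\in\operatorname{int}K,\ e-x\in\operatorname{int}K\}$$

is an open convex symmetric neighborhood of $0$. The cone $K^+$ contains a closed ball with some center $e^*$ and radius $\rho>0$, so $\rho\|k\|\le\langle k,e^*\rangle$ for $k\in K$. Applying this to $e\pm x$ gives $\|x\|\le\langle e,e^*\rangle/\rho$ on $\overline\Omega$. After scaling $e$, we may assume that $\|e\|+\|x\|<r$ for all $x\in\overline\Omega$.

Put $\varepsilon_n=2^{-n}$ for $n\ge1$. Choose $y_n\notin K^+$ with $\|y_n\|<r$ and $\Lambda\|y_n\|\le\varepsilon_n^2$, and define

$$g_n(x)=\varepsilon_n^{-2}f\big((1-\varepsilon_n)e+x,\ y_n\big).$$

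Each $g_n$ is continuous and convex on $X$. It is of class $\mathcal F$ on $\Omega$, because no pair with second entry $y_n$ belongs to $\Gamma$. For $x\in\overline\Omega$, replacing $y_n$ by $0$ changes $g_n(x)$ by at most $1$. Hence (1) and Lemma 2.2 give, for $x\in\overline\Omega$,

$$(1-\varepsilon_n)e+x\in K\ \Longrightarrow\ g_n(x)\le1,\tag{2}$$

$$e+x\in\partial K\ \Longrightarrow\ g_n(x)\ge\frac{c(e+x)}{\varepsilon_n}-1.\tag{3}$$

Let $\theta:\mathbb R\to[0,\infty)$ be convex, nondecreasing and $C^\infty$, equal to zero on $(-\infty,1]$ but not identically zero. Set

$$G(x)=\sum_{n\ge1}\big[\theta(g_n(x))+\theta(g_n(-x))\big]\in[0,\infty].$$

This function is convex, even and lower semicontinuous, and $G(0)=0$ by (2).

If $x_0\in\Omega$, then $(1-\varepsilon_m)e\pm x_0\in\operatorname{int}K$ for some $m$. By (2), all terms with $n\ge m$ vanish on a common neighborhood of $x_0$. Thus $G$ is finite and of class $\mathcal F$ on $\Omega$. If $x\in\partial\Omega$, then one of $e\pm x$ lies on $\partial K$, and (3) gives $G(x)=\infty$.

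It follows that $D=\{G\le1\}$ is a closed convex symmetric neighborhood of $0$ that misses $\partial\Omega$. So $D\subset\Omega$, and the Minkowski functional $N$ of $D$ is an equivalent norm. For $x\ne0$ and $\hat x=x/N(x)$, we have $G(\hat x)=1$, and convexity gives $G'(\hat x)\hat x\ge1$. The implicit function theorem, applied to $G(x/N(x))=1$, shows that $N$ is $C^k$ off the origin whenever $G$ is $C^k$ on $\Omega$. It also gives

$$N'(x)=\frac{G'(\hat x)}{G'(\hat x)\hat x},$$

so $N'$ is locally $\alpha$-Hölder whenever $G'$ is.

Finally, suppose that $X$ is reflexive. Then $K^+$ is an admissible cone in $X^*$ with dual cone $K$. The function $(y,x)\mapsto f(x,y)$ has all the properties used above for this cone, and so it yields a norm of class $\mathcal F$ on $X^*$. □

To reach $X^*$ without assuming reflexivity, we use the following form of a result of [5]; see also [4, Chapter V]. We include a proof covering all exponents.

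**Lemma 2.3.** *If $X$ contains no copy of $c_0$ and its norm is of class $C^{1,\alpha}$, then $X$ is $(1+\alpha)$-smooth.*

**Proof.** The function $g(x)=(2\|x\|-1)_+^2$ is even, convex and $C^{1,\alpha}$ on $X$, and $\{g<1\}$ is the open unit ball $B$. Start with $S_0=\{0\}$. Given a finite symmetric set $S_n\subset B$, put

$$V_n=\{h:S_n+h\subset B\},\qquad\rho_n=\sup_{h\in V_n}\|h\|.$$

Choose $h_{n+1}\in V_n$ with $\|h_{n+1}\|\ge\rho_n/2$, and let $S_{n+1}=S_n+\{\pm h_{n+1}\}\subset B$. By (e), $\rho_n\to0$ and $\bigcup S_n$ is relatively compact. Hence there is $\delta>0$ such that $g'$ is $\alpha$-Hölder on $k+\delta B$ for every $k\in\bigcup S_n$.

Fix $n$ with $\rho_n<\delta/2$, let $m=\max_{S_n}g<1$, and put

$$G(h)=(1-m)^{-2}\sum_{k\in S_n}\big(g(k+h)-m\big)_+^2.$$

Then $G$ is even and convex, $G(0)=0$, and $G\ge1$ outside $V_n$. Moreover, $G'$ is bounded and $\alpha$-Hölder on all of $\delta B$. The set $\{G\le1\}$ lies in $\overline{V_n}\subset\frac\delta2B$. Its Minkowski functional $N$ is an equivalent norm, and $N\le\max\{1,G\}$ by convexity.

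Let $N(x)=1$, so that $G(x)=1$ and $G'(x)x\ge1$. For small $h$, put

$$\lambda=\frac{G'(x)h}{G'(x)x},\qquad w=\frac{h-\lambda x}{1+\lambda}.$$

Both are $O(\|h\|)$ uniformly in $x$, and $G'(x)w=0$. Thus $G(x+w)\le1+O(\|h\|^{1+\alpha})$. Since $x+h=(1+\lambda)(x+w)$, we obtain

$$N(x+h)\le1+\lambda+O(\|h\|^{1+\alpha}),$$

again uniformly in $x$. Adding the same estimate for $-h$ proves the inequality in (d) for small $h$. For the remaining $h$ it follows from the triangle inequality. □

**Theorem 2.2.** *Suppose that $X$ contains no copy of $c_0$. Let $K$ be admissible, let $\Phi$ be an $L$-convex C-function for $K$, and assume (H). If $\Phi$ is $C^{1,\alpha}$ on $U\setminus\Gamma$ for some open neighborhood $U$ of the origin, then $X$ and $X^*$ are both $(1+\alpha)$-smooth. If $\alpha=1$, then $X$ is isomorphic to a Hilbert space.*

**Proof.** By Theorem 2.1 and Lemma 2.3, $X$ is $(1+\alpha)$-smooth and hence reflexive. Theorem 2.1 now gives a $C^{1,\alpha}$ norm on $X^*$. Being reflexive, $X^*$ contains no copy of $c_0$, so Lemma 2.3 applies to it as well. The last assertion follows from (d). □

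We turn to the examples. Call a function on a Banach space *$\mathcal F$-approximable* if it is a uniform limit, on the whole space, of convex functions of class $\mathcal F$. This property is preserved by nonnegative linear combinations, by adding continuous affine functions, and by composing with bounded linear maps.

It is also preserved by finite maxima. To see this, let $\tau_1,\tau_2,\dots$ be independent random variables with values in $[0,\frac12]$ and a common density in $C^\infty(\mathbb R)$. For $\delta_1,\dots,\delta_k>0$, the function

$$(s_1,\dots,s_k)\longmapsto\mathbb E\max_{i\le k}(s_i-\delta_i\tau_i)\tag{4}$$

is a mollification of the maximum. It is $C^\infty$, convex, nondecreasing in each variable, and within $\max_i\delta_i$ of the maximum.

Uniform approximation alone destroys zero sets. The next lemma preserves them.

**Lemma 2.4.** *Let $f_1,f_2:Z\to\mathbb R$ be $\mathcal F$-approximable, with common zero set $\Gamma$. Then there is an $\mathbb R^2_+$-convex C-function $\Phi:Z\to\mathbb R^2$ of class $\mathcal F$ on $Z\setminus\Gamma$.*

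**Proof.** Write $\Psi=(f_1,f_2)$. For $q\in\mathbb R^2$, put

$$\Theta_1(q)=2e^{q_1}+e^{q_2}-3,\qquad\Theta_2(q)=e^{q_1}+2e^{q_2}-3,\qquad\eta=\tfrac12\max\{|\Theta_1|,|\Theta_2|\}.$$

The function $\eta$ vanishes only at $0$. It suffices to construct, for each $\Theta\in\{\Theta_1,\Theta_2\}$, a convex function $G$ that is of class $\mathcal F$ off $\Gamma$ and satisfies

$$(\Theta-\eta)\circ\Psi\le G\le\Theta\circ\Psi.\tag{5}$$

Indeed, the two resulting functions vanish on $\Gamma$. At any other point $z$, one of them has absolute value at least $\eta(\Psi(z))>0$.

Let $T_p(q)=\Theta(p)+\nabla\Theta(p)\cdot(q-p)$ and $b(q,p)=\Theta(q)-T_p(q)$. The Hessian of $\Theta$ is positive definite, so $b(q,p)$ increases strictly from $0$ as $p$ moves away from $q$ along a ray. Therefore

$$\omega(q)=\min\Big\{\eta(q),\ \min_{|p-q|=|q|/2}b(q,p)\Big\}$$

is continuous and positive for $q\ne0$, and

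$$|p-q|\ge|q|/2\ \Longrightarrow\ T_p(q)\le\Theta(q)-\omega(q).\tag{6}$$

For $p\ne0$, the open set $O_p=\{q\ne0:b(q,p)+\omega(p)/2<\omega(q)\}$ contains $p$. Cover each annulus $2^j\le|q|\le2^{j+1}$, $j\in\mathbb Z$, by finitely many sets $O_p$ with $p$ in that annulus. List the chosen points as $p_1,p_2,\dots$, and put $\delta_i=\omega(p_i)/2$.

Both partial derivatives of $\Theta$ are positive, so each $T_{p_i}\circ\Psi$ is $\mathcal F$-approximable. Choose convex functions $h_i$ of class $\mathcal F$ with

$$T_{p_i}\circ\Psi-\delta_i/2\le h_i\le T_{p_i}\circ\Psi,$$

and define

$$G(z)=\mathbb E\,\sup_i\big(h_i(z)-\delta_i\tau_i\big).$$

With $q=\Psi(z)$, every outcome satisfies

$$\sup_i\big(T_{p_i}(q)-\delta_i\big)\le\sup_i\big(h_i(z)-\delta_i\tau_i\big)\le\Theta(q).\tag{7}$$

If $q\ne0$, then $q$ lies in some $O_{p_i}$, so the left side is strictly larger than $\Theta(q)-\omega(q)$. If $q=0$, the left side equals $0$, as is seen along a subsequence $p_i\to0$, for which $\delta_i\to0$. Thus $G$ is finite and convex, and (5) holds.

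By (6) and (7), indices with $|p_i-q|\ge|q|/2$ do not affect the supremum when $q\ne0$. On an open set $\{r<|\Psi|<R\}$ with $r>0$, only the finitely many indices with $r/2\le|p_i|\le3R/2$ matter. There $G$ is a function of the form (4) composed with finitely many $h_i$, so it is of class $\mathcal F$. These open sets cover $Z\setminus\Gamma$. □

**Theorem 2.3.**

*(i) If $X$ is separable or reflexive, then some admissible cone in $X$ has a Lipschitz $\mathbb R^2_+$-convex C-function.*

*(ii) Let $X$ be reflexive, and let $K$ be any admissible cone having an $L$-convex C-function for which (H) holds. Then $K$ has an $\mathbb R^2_+$-convex C-function that is $C^1$ off $\Gamma$. If $X$ and $X^*$ are $(1+\alpha)$-smooth, then $K$ has one that is $C^{1,\alpha}$ off $\Gamma$.*

*(iii) If $X$ is isomorphic to a Hilbert space or to $c_0$, then some admissible cone in $X$ has an $\mathbb R^2_+$-convex C-function that is $C^\infty$ off $\Gamma$.*

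**Proof.** All the assertions are invariant under isomorphisms of $X$.

(i) Write $X=\mathbb R\times E$, where $E$ has an LUR norm. Identify $X^*$ with $\mathbb R\times E^*$ by $\langle(t,u),(\sigma,v)\rangle=t\sigma-\langle u,v\rangle$. The cones

$$K=\{(t,u):\|u\|\le t\},\qquad K^+=\{(\sigma,v):\|v\|\le\sigma\}\tag{8}$$

are solid. Let $\Pi$ be the set of pairs $(w,w^*)\in E\times E^*$ with $\|w\|=\|w^*\|=\langle w,w^*\rangle=1$. For $z=(t,u,\sigma,v)$, put

$$f_1(z)=\max\Big\{-t,\ -\sigma,\ \sup_{(w,w^*)\in\Pi}\big[(\langle u,w^*\rangle-t)+(\langle w,v\rangle-\sigma)\big]\Big\},$$

$$f_2(z)=\max\{0,\ \|u\|-t,\ \|v\|-\sigma\}.$$

Both functions are convex and Lipschitz. The zero set of $f_2$ is $P$, and $f_1\le0$ on $P$.

Let $z\in P$. If $t\sigma=0$, then $z\in\Gamma$ and $f_1(z)=0$, so assume $t,\sigma>0$. If $z\in\Gamma$, then $(u/t,v/\sigma)\in\Pi$, which gives $f_1(z)=0$.

Conversely, if $f_1(z)=0$, there are $(w_n,w_n^*)\in\Pi$ with $\langle u,w_n^*\rangle\to t$ and $\langle w_n,v\rangle\to\sigma$. Then $\|u/t\|=1$ and $\|u/t+w_n\|\to2$, so $w_n\to u/t$. Hence $\langle u,v\rangle=t\sigma$ and $z\in\Gamma$. Thus $(f_1,f_2)$ is a C-function.

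(ii) Take $f$ from Lemma 2.1. Its directional derivative $f_1=f'(0;\cdot)$ is convex and Lipschitz. It satisfies $f_1\le f$ and vanishes on the cone $\Gamma$. So $f_1$ and $f_2=\operatorname{dist}(\cdot,P)$ have common zero set $\Gamma$. By Lemma 2.4, it remains to show that every Lipschitz convex function $g$ on $Z$ is approximable in the relevant class.

In the $C^1$ case, let $Q$ be the square of an equivalent $C^1$ norm on $Z$. In the Hölder case, let $Q(x,y)=\|x\|^{1+\alpha}+\|y\|^{1+\alpha}$, using norms on $X$ and $X^*$ as in (d). Consider the usual infimal convolutions

$$g_\varepsilon(z)=\min_{w\in Z}\{g(w)+Q(z-w)/\varepsilon\}.$$

They are continuous and convex, and they converge uniformly to $g$ because $g$ is Lipschitz. The minimum is attained by reflexivity. If $w$ is a minimizer for $z$, then

$$0\le\Delta_hg_\varepsilon(z)\le\varepsilon^{-1}\Delta_hQ(z-w).$$

By (b) and (d), $g_\varepsilon$ has the required smoothness.

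(iii) Suppose first that $E$ is a Hilbert space, identified with its dual. Then the function $f_1$ from (i) equals $\max\{-t,-\sigma,\|u+v\|-t-\sigma\}$. The norm is the uniform limit of the functions $\sqrt{\|\cdot\|^2+\varepsilon^2}$. Hence $f_1$ and $f_2$ are $C^\infty$-approximable, and Lemma 2.4 applies.

Now let $E=c_0$ with its usual norm, so that $E^*=\ell^1$ and $\mathbb R\times E$ is isomorphic to $c_0$. Use the cones (8). Let $J$ be the countable set of nonzero finitely supported sequences $\nu$ with entries in $\{-1,0,1\}$. Let $m=m(\nu)$ be the largest index in the support of $\nu$, and define

$$\lambda_\nu(z)=(t-\nu_mu_m)+\frac1{m^2}\Big[\sum_{j:\,\nu_j\ne0}(t-\nu_ju_j)+\big(\sigma-\langle\nu,v\rangle\big)\Big].$$

On $P$, each expression in round brackets is nonnegative. For every $z\in Z$,

$$|t-\lambda_\nu(z)|\le|u_m|+\frac{|t|+\|u\|+|\sigma|+\|v\|}{m}.$$

Only finitely many $\nu$ share a given $m$, and $u_m\to0$. Therefore the formulas

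$$(A_0z)_\nu=t-\lambda_\nu(z),\qquad(A_1z)_\nu=\frac{\nu_mu_m-t}{m},\qquad(A_2z)_\nu=\frac{\langle\nu,v\rangle-\sigma}{m}$$

define bounded linear maps from $Z$ to $c_0(J)$. Let $\pi(w)=\max\{0,\sup_\nu w_\nu\}$ on $c_0(J)$, and put

$$f_1(z)=\max\{-\sigma,\ \pi(A_0z)-t\},\qquad f_2(z)=\pi(A_1z)+\pi(A_2z).$$

The zero set of $f_2$ is $P$, and $f_1\le0$ on $P$.

Let $z\in P$. If $t\sigma=0$, then again $z\in\Gamma$ and $f_1(z)=0$, so assume $t,\sigma>0$. If $z\in\Gamma$, then $\|v\|=\sigma$, and $u_j=t\operatorname{sign}v_j$ whenever $v_j\ne0$. Since $u\in c_0$, the sequence $\nu=\operatorname{sign}v$ belongs to $J$. It satisfies $\lambda_\nu(z)=0$, so $f_1(z)=0$.

Conversely, suppose that $f_1(z)=0$. Then $\sup_\nu(A_0z)_\nu=t>0$, and this supremum is attained because $A_0z\in c_0(J)$. So $\lambda_\nu(z)=0$ for some $\nu$. It follows that $u_j=t\nu_j$ on the support of $\nu$, and that $\langle\nu,v\rangle=\sigma\ge\|v\|$. Hence $v$ vanishes off that support, and $\langle u,v\rangle=t\sigma$. Thus $f_1$ and $f_2$ have common zero set $\Gamma$.

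Finally, index the random variables by $J$ and set

$$\pi_\varepsilon(w)=\mathbb E\max\Big\{\varepsilon,\ \sup_\nu(w_\nu-\varepsilon\tau_\nu)\Big\}.$$

This convex function is within $\varepsilon$ of $\pi$. On the ball of radius $\varepsilon/2$ about a point $w^0$, it depends only on the finitely many coordinates with $|w^0_\nu|\ge\varepsilon/2$. In those coordinates it is a mollification, so it is $C^\infty$. Hence $\pi$, $f_1$ and $f_2$ are $C^\infty$-approximable, and Lemma 2.4 completes the proof. □

**Corollary 2.1.** *Say that $X$ allows the class $\mathcal F$ if some admissible cone in $X$ has an $L$-convex C-function of class $\mathcal F$ off $\Gamma$, for some $(Y,L)$ such that (H) holds.*

*(i) Every reflexive space allows $C^1$. If $X$ is not Asplund, then, for every admissible cone and under (H), every $L$-convex C-function fails to be Fréchet differentiable at points outside $\Gamma$ arbitrarily close to the origin. This applies to $\ell^1$, $\ell^\infty$, $L^1[0,1]$ and $C[0,1]$.*

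*(ii) A space containing no copy of $c_0$ allows $C^{1,\alpha}$ if and only if it and its dual are $(1+\alpha)$-smooth. It allows $C^2$ if and only if it is isomorphic to a Hilbert space, and it then allows $C^\infty$.*

*(iii) For $1<p<\infty$, the spaces $\ell^p$ and $L^p[0,1]$ allow $C^{1,\alpha}$ if and only if*

$$\alpha\le\min\Big\{p-1,\ \frac1{p-1}\Big\}.$$

*Here (H) places no restriction on $(Y,L)$.*

*(iv) The space $c_0$ allows $C^\infty$.*

**Proof.** Part (i) follows from Theorem 2.1, Theorem 2.3(i)–(ii) and (c). Part (ii) combines Theorems 2.2 and 2.3. Part (iii) follows from (ii) and (d), since the dual space is separable and has exponent $p/(p-1)$. Part (iv) is contained in Theorem 2.3(iii). □

## 3 Final Remark

The obstructions above arise only when convexity and smoothness are required together. On every separable space, convexity alone can be achieved for a suitable cone by Theorem 2.3(i). Smoothness alone can be achieved there for every admissible cone. Indeed, let $\chi(t)=e^{1/t}$ for $t<0$ and $\chi(t)=0$ otherwise. Take $(k_n)$ dense in the part of $K$ in the unit ball, and $(a_n)$ weak$^*$ dense in the corresponding part of $K^+$. Since every derivative of $\chi$ is bounded,

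$$\psi(x,y)=\langle x,y\rangle^2+\sum_{n\ge1}2^{-n}\big[\chi(\langle x,a_n\rangle)+\chi(\langle k_n,y\rangle)\big]$$

is a real-valued C-function of class $C^\infty$ on all of $Z$.

The smoothness of $X$ does not by itself decide the answer. Both $L^4[0,1]$ and $c_0$ have equivalent $C^\infty$ norms. On $L^4[0,1]$ the dual space limits convex C-functions to the Hölder exponent $1/3$. On $c_0$ the class $C^\infty$ is attained, although the dual $\ell^1$ has no equivalent $C^1$ norm.

As in [9], our results concern solid cones with solid duals, so the usual positive cone of $L^p[0,1]$ is not covered. We do not know whether (H) can be omitted from Theorem 2.1. For spaces containing $c_0$, we have only the necessary condition of Theorem 2.1 and the example of Theorem 2.3(iii); a full characterization remains open.
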